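# Solving Balanced Minimum Evolution Exactly: Time $n^{\Theta(n)}$ under ETH, Expected Time $2^{n+o(n)}$ under Moderate Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** The *Balanced Minimum Evolution Problem* (BMEP) asks for an *Unrooted Binary Tree* (UBT) on $n$ taxa whose *Path-Length Matrix* (PLM) $\tau$ minimizes $\sum_{i\ne j}d_{ij}2^{-\tau_{ij}}$. Enumerating all UBTs solves it in time $n^{O(n)}$. We prove that, under the Exponential Time Hypothesis (ETH), no exact algorithm runs in time $n^{o(n)}$, even on Hamming distances between binary sequences of polynomial length. We also show that noise removes this barrier. We give a deterministic exact algorithm whose expected running time is $2^{n+o(n)}$ when an arbitrary matrix with entries in $[0,1]$ is perturbed by independent Gaussian errors of standard deviation $\sigma$, for $n^{-3/2}\log^{20}n\le\sigma\le1$. For $\sigma=2^{-b}$ with $40\log n\le b\le n$, the same algorithm takes expected time $b^{O(n)}$. Under randomized ETH and a mild regularity condition on $b$, this is optimal up to the constant in the exponent. In the same range of $b$, and under ETH, $b^{\Theta(n)}$ is also the worst-case complexity of solving the BMEP to $b$ bits of accuracy. The proofs rest on a dynamic program over pieces of a UBT, on a bound on the number of near-optimal UBTs, and on a valid inequality that forces two sets of taxa to pair off into cherries.

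**Keywords** combinatorial optimization · exact exponential algorithms · smoothed analysis · exponential time hypothesis · path-length matrices · unrooted binary trees · Kraft's equality · balanced minimum evolution · phylogenetics

## 1 Introduction

An *Unrooted Binary Tree* (UBT) is a tree with at least three leaves in which all other nodes have degree 3. Let $\mathcal U_n$ be the set of UBTs whose leaves, also called *taxa*, are $1,\dots,n$. The *Path-Length Matrix* (PLM) $\tau(T)$ of $T\in\mathcal U_n$ records the number of edges between each pair of taxa. For a symmetric matrix $\mathbf D=\{d_{ij}\}$ with null diagonal, the *Balanced Minimum Evolution Problem* (BMEP) is

$$\min_{T\in\mathcal U_n}\ f_{\mathbf D}(T),\qquad\text{where}\quad f_{\mathbf D}(T)=\sum_{i=1}^n\sum_{j\neq i}d_{ij}\,2^{-\tau(T)_{ij}}. \tag{1}$$

Catanzaro, Pesenti, Sapucaia and Wolsey [8] characterized the PLMs of UBTs and derived a Branch-&-Cut algorithm that solves benchmark instances with up to about 30 taxa. To our knowledge, neither this nor any other exact algorithm has a proved running time of $n^{o(n)}$, although plain enumeration already achieves $n^{O(n)}$.

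Closely related problems behave differently. The *length* $f_{\mathbf D}(T)$ is half the average length of certain Hamiltonian tours, and a shortest tour can be found in time $2^{n+o(n)}$ [4,17]. An objective that is linear in $\tau$ is a sum over the edges of the tree, so a recursion over subsets of taxa minimizes it in time $3^{n+o(n)}$. That recursion fails for (1), because a subtree interacts with the rest of the tree through the depths of all its leaves.

Here, we show that the time needed to solve the BMEP depends on the accuracy to which lengths must be compared. Table 1 summarizes the results. The symbol $\Delta$ denotes the difference between the largest and the smallest distance. *Noise* $\sigma$ means that independent Gaussian errors of standard deviation $\sigma$ are added to an arbitrary matrix with entries in $[0,1]$.

| Task | Upper bound | Lower bound |
|---|---|---|
| Exact solution, worst case | $n^{O(n)}$ (enumeration) | $n^{\Omega(n)}$ |
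| Additive error $2^{-b}\Delta$, with $40\log n\le b\le n$ | $b^{O(n)}$ | $b^{\Omega(n)}$ |
| Additive error $O(\Delta\log^7 n/\sqrt n)$ | $2^{n+o(n)}$ | |
| Exact solution, noise $2^{-b}$, with $40\log n\le b\le n$ | $b^{O(n)}$ | $b^{\Omega(n)}$ |
| Exact solution, noise $n^{-3/2}\log^{20}n\le\sigma\le1$ | $2^{n+o(n)}$ | |

**Table 1** Running times, in expectation in the last two rows. The upper bounds are Theorems 1 and 2. The lower bounds are Theorem 3. They assume the Exponential Time Hypothesis (ETH), randomized ETH in the fourth row, and that $b$ is admissible in the sense of Section 5.4.

In the worst case, therefore, no formulation or branching rule improves on enumeration by more than a constant factor in the exponent, unless ETH fails. Any fixed level of Gaussian noise, on the other hand, brings the expected time down to the classical bound for the Traveling Salesman Problem. The passage from exponential to superexponential time occurs at inverse-polynomial noise. For $\sigma=1/n$, time $2^{n+o(n)}$ suffices, whereas for $\sigma$ of order $n^{-40}$ the complexity is $2^{\Theta(n\log\log n)}$ under randomized ETH. These results are asymptotic, and we do not claim that our algorithm is competitive on current benchmarks.

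The rest of this section reviews earlier work. Section 2 fixes the notation and recalls the facts that we need. Section 3 develops the dynamic program. Section 4 bounds the number of near-optimal UBTs and obtains the exact algorithm for noisy distances. Section 5 proves the lower bounds, and Section 6 lists some open questions.

### Some background on exact algorithms for the BMEP

The criterion (1) goes back to Pauplin [23] and to Desper and Gascuel [11], and Neighbor-Joining is a greedy heuristic for it [15]. A survey is given in [5]. Fiorini and Joret [12] proved that the BMEP is $\mathcal{NP}$-hard on metrics and $\mathcal{NP}$-hard to approximate within $c^n$ in general, for some $c>1$. They also gave a 2-approximation for metrics. Frohn [14] proved hardness for a fixed tree shape. The reduction in [12] spends at least one taxon per vertex of a 3-coloring instance, so it cannot exclude time $2^{O(n)}$. Ours encodes $\Omega(\log n)$ vertices per taxon.

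Exact methods began with the Branch-&-Bound algorithm of Pardi [22] and the enumeration of tree shapes of Aringhieri et al. [2]. Linear programming bounds were introduced in [7] and developed in [6,8]. In 2026, Chindelevitch et al. [9] and Leahy and Skums [19] proposed more compact formulations. All these methods have been assessed by computational experiments.

Our noise model is that of smoothed analysis [27]. Gascuel and Steel [16] used independent Gaussian errors on a tree metric to study distance methods, whereas our unperturbed matrix is arbitrary. Turning an approximate solver into an exact one on perturbed inputs is an idea of Beier and Vöcking [3], who use the gap between the best and the second-best solution. Our $2^{n+o(n)}$-time approximation is too coarse to resolve that gap, so we bound the number of near-optimal trees instead.

We also use the following known ideas:

- Frederickson's partitions of trees [13];
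- the sparse approximation of probability vectors, due to Althöfer [1] and to Lipton and Young [20];
- the principle that short distances determine most of a phylogeny (see [21]);
- grouping vertices and guessing the multiplicities of their images, from the lower bound of Cygan et al. [10] for Subgraph Isomorphism.

A bound of the form $n^{\Omega(n)}$ is also known for Channel Assignment [26].

## 2 Notation, definitions, and known results

We write $[\alpha,\beta]$ for the set of integers from $\alpha$ to $\beta$, and $[\alpha]$ for $[1,\alpha]$. The only exception is $[0,1]$, which is the real interval. The symbol $\log$ denotes the binary logarithm, and $n$ is always assumed to be sufficiently large. Running times are stated up to a factor polynomial in the size of the input.

For $T\in\mathcal U_n$, let $x(T)\in\mathbb R^{\binom n2}$ be the vector of *weights*

$$x(T)_{ij}=2^{1-\tau(T)_{ij}}.$$

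Each internal node on the path from $i$ to $j$ contributes a factor $1/2$ to $x(T)_{ij}$. We have $f_{\mathbf D}(T)=\sum_{i<j}d_{ij}x(T)_{ij}$. We denote the optimal value of (1) by $\mathrm{OPT}(\mathbf D)$ and set

$$\Delta(\mathbf D)=\max_{i\ne j}d_{ij}-\min_{i\ne j}d_{ij},\qquad N_{\mathbf D}(\delta)=\big|\{T\in\mathcal U_n: f_{\mathbf D}(T)\le \mathrm{OPT}(\mathbf D)+\delta\}\big|.$$

A *cherry* is a pair of leaves with a common neighbor. A *split* of $T$ is the bipartition of the taxa obtained by deleting an edge. A UBT is determined by its splits, and $|\mathcal U_n|=(2n-5)!!\le n^n$ [24].

*Kraft's equality* states that the numbers $2^{-\mathrm{depth}(i)}$ sum to 1 over the leaves of a rooted tree in which every other node has two children. For $T\in\mathcal U_n$ it gives

$$\sum_{j\ne i}x(T)_{ij}=1\quad\forall\, i\in[n],\qquad \sum_{i<j}x(T)_{ij}=\frac n2,\qquad \|x(T)\|^2\le\frac n4, \tag{2}$$

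where the last bound uses $x(T)_{ij}\le1/2$. Adding a constant to all distances thus changes all lengths by the same amount. We may therefore allow negative distances.

A *circular ordering* of $T$ is the undirected cyclic order of its leaves in a planar drawing.

**Proposition 1** *(Semple and Steel [25]) In a uniformly random circular ordering of $T\in\mathcal U_n$, taxa $i$ and $j$ are adjacent with probability $2x(T)_{ij}$.*

The next fact is contained in [9, Theorem 2]. We include a short proof.

**Proposition 2** *Let $T\in\mathcal U_n$ and $\emptyset\ne S\subsetneq[n]$. The sum $\sum_{i\in S,\,j\notin S}x(T)_{ij}$ equals 1 if $\{S,[n]\setminus S\}$ is a split of $T$, and is at least $3/2$ otherwise.*

*Proof* By Proposition 1, the sum is the expected number of maximal arcs formed by $S$ in a random circular ordering. A side of a split always forms one arc.

If $S$ is not a side of a split, the subtrees spanned by $S$ and by its complement share an internal node. Both have degree at least 2 there, so they share an edge $e$. On each side of $e$, pick one taxon in $S$ and one outside $S$. Reversing one side of $e$ is an involution on the circular orderings that exchanges the two possible cyclic orders of these four taxa. In one of the two orders, $S$ and its complement alternate. Hence $S$ forms at least two arcs with probability at least $1/2$. □

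ETH asserts that, for some $c>0$, 3-SAT on $M$ variables cannot be solved in time $O(2^{cM})$. *Randomized ETH* asserts the same for algorithms with bounded error probability.

**Proposition 3** *([18]; see also [10]) Under ETH, there is a constant $c_1>0$ such that 3-colorability of graphs with $M$ vertices and maximum degree at most 4 cannot be decided in time $O(2^{c_1M})$. Under randomized ETH, the same holds for algorithms with bounded error probability.*

## 3 A dynamic program over pieces of a UBT

We cut a UBT into $O(\log^2n)$ pieces, each small enough to be enumerated. We then guess a short summary of how each piece looks from the outside. Once the summaries are fixed, the interactions between pieces are nearly constant, and it only remains to distribute the taxa among the pieces.

If $\Delta(\mathbf D)=0$, every UBT is optimal. Otherwise we shift and scale the distances, so that in this section $\Delta(\mathbf D)=1$ and all entries lie in $[0,1]$. We set

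$$s=\lceil n/\log^2n\rceil,\qquad K=\lfloor 2n/s\rfloor+1=O(\log^2 n).$$

**Proposition 4** *Every $T\in\mathcal U_n$ has a set $F$ of internal edges such that $T-F$ has at most $K$ components, each containing fewer than $2s$ taxa and incident to at most three edges of $F$.*

*Proof* Root $T$ at taxon $n$ and visit the internal nodes from the bottom up. At a node $v$, let $C_v$ consist of the nodes that can be reached downward from $v$ without crossing an edge already in $F$. Add the edge above $v$ to $F$ if $C_v$ contains at least $s$ taxa or is incident to two edges of $F$, unless $v$ is the neighbor of the root.

Each child of $v$ contributes at most $s-1$ taxa and at most one edge of $F$ to $C_v$. This proves the bounds on each component.

The components form a rooted tree. At most $n/s$ of them contain $s$ or more taxa, and these include all leaves of that tree. Every other nonroot component has two children, so there are fewer such components than leaves. Thus there are at most $2n/s$ nonroot components. □

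A *piece* is a UBT whose leaves are fewer than $2s$ taxa and at most three further leaves, called *ports*. Each component in Proposition 4 becomes a piece when we attach a port in place of each incident edge of $F$. Conversely, we *glue* two pieces by deleting a port of each and joining the neighbors of these ports.

For a piece $P$, let $V(P)$ be its set of taxa and let

$$f(P)=\sum_{i<j\in V(P)}d_{ij}\,x(P)_{ij}.$$

For a port $e$ of $P$, define $\mu^{P,e}\in\mathbb R^n$ by $\mu^{P,e}_i=x(P)_{ie}$ for $i\in V(P)$, and $\mu^{P,e}_i=0$ otherwise. By Kraft's equality, the entries of $\mu^{P,e}$ sum to at most 1.

**Definition 1** *An $\varepsilon$-net is a finite set $\mathcal N$ of nonnegative vectors, each with sum at most 1, such that for every piece $P$ and port $e$ some $\nu\in\mathcal N$ satisfies $\|\mathbf D(\mu^{P,e}-\nu)\|_\infty\le\varepsilon$.*

**Proposition 5** *Let $0<\varepsilon<1$, $m=\lceil\varepsilon^{-2}\ln n\rceil$ and $h=\lceil\log(n/\varepsilon)\rceil$. The following two sets of nonnegative vectors with sum at most 1 are $\varepsilon$-nets:*

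- *the set $\mathcal N_1$ of those whose entries are multiples of $1/m$;*
- *the set $\mathcal N_2$ of those with at most $2s$ nonzero entries, all in $\{2^{-1},\dots,2^{-h}\}$.*

*Moreover, $|\mathcal N_1|\le(n+1)^m$ and $|\mathcal N_2|\le\binom n{2s}(h+1)^{2s}$.*

*Proof* The size bounds are immediate. Let $\mu=\mu^{P,e}$. Draw $m$ independent vectors, each equal to the $i$-th unit vector with probability $\mu_i$ and to zero with the remaining probability. Their average $\nu$ lies in $\mathcal N_1$. Each coordinate of $\mathbf D\nu$ is an average of $m$ independent variables in $[0,1]$, and its mean is the corresponding coordinate of $\mathbf D\mu$. By Hoeffding's inequality, $\|\mathbf D(\mu-\nu)\|_\infty>\varepsilon$ has probability at most $2n\exp(-2m\varepsilon^2)<1$.

For $\mathcal N_2$, set to zero the entries of $\mu$ smaller than $2^{-h}$. The deleted mass is at most $n2^{-h}\le\varepsilon$. □

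**Definition 2** *Given an $\varepsilon$-net $\mathcal N$, a* template *consists of:*

- *a tree $H$ of maximum degree at most 3 on a node set $[K']$, with $K'\le K$;*
- *a number $\gamma^a_{ee'}\in\{2^{-1},\dots,2^{-n}\}$ for each node $a$ and each pair of distinct edges $e,e'$ at $a$;*
- *a vector $\nu^{a,e}\in\mathcal N$ for each node $a$ and each edge $e$ at $a$.*

*A piece $P$* fits *the node $a$ if its ports are the edges of $H$ at $a$ and, for these edges,*

$$x(P)_{ee'}=\gamma^a_{ee'},\qquad \|\mathbf D(\mu^{P,e}-\nu^{a,e})\|_\infty\le\varepsilon.$$

*A* realization *of the template is a sequence of pieces $P_1,\dots,P_{K'}$ such that $P_a$ fits $a$ and the sets $V(P_a)$ partition $[n]$, empty parts being allowed.*

Gluing the pieces of a realization along the edges of $H$ gives a UBT in $\mathcal U_n$. By Proposition 4 and Definition 1, every UBT in $\mathcal U_n$ arises in this way.

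For nodes $a<a'$ of $H$, let $e$ and $e'$ denote the first and the last edge of the path from $a$ to $a'$. Let $\gamma_{aa'}\le 1$ be the product, over the interior nodes of this path, of the numbers that the template assigns to the two path edges at that node. The *estimated length* of a realization is

$$\tilde f=\sum_{a}f(P_a)+\sum_{a<a'}\gamma_{aa'}\,(\nu^{a,e})^\top\mathbf D\,\nu^{a',e'}. \tag{3}$$

The second sum depends only on the template.

**Proposition 6** *If a realization with estimated length $\tilde f$ gives the UBT $T$, then $|f_{\mathbf D}(T)-\tilde f|\le K^2\varepsilon$.*

*Proof* Let $i\in V(P_a)$ and $j\in V(P_{a'})$ with $a<a'$. Counting piece by piece the internal nodes between $i$ and $j$, we get

$$x(T)_{ij}=\mu^{P_a,e}_i\,\gamma_{aa'}\,\mu^{P_{a'},e'}_j.$$

Hence $f_{\mathbf D}(T)$ is given by (3) with the vectors $\mu$ in place of the vectors $\nu$. For each of the at most $K^2/2$ pairs, the two terms differ by at most

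$$|\mu^\top\mathbf D\mu'-\nu^\top\mathbf D\nu'|\le|\mu'^\top\mathbf D(\mu-\nu)|+|\nu^\top\mathbf D(\mu'-\nu')|\le2\varepsilon. \qquad\square$$

We now drop the normalization of $\mathbf D$ from the statements.

**Theorem 1** *Consider either of the following choices of an accuracy $\eta$ and a time bound $\mathcal T$:*

*(i) $\eta=O(\log^7n/\sqrt n)$, with a suitable absolute constant, and $\mathcal T=2^{n+O(n/\log n)}$;*

*(ii) $\eta=2^{-b}$ and $\mathcal T=b^{O(n)}$, for any integer $b\ge\log n$.*

*For every rational $\mathbf D$, a deterministic algorithm finds a UBT of length at most $\mathrm{OPT}(\mathbf D)+\eta\Delta(\mathbf D)$ in time $\mathcal T$, and an optimal UBT in time $\mathcal T\cdot N_{\mathbf D}(\eta\Delta(\mathbf D))$.*

*Proof* Normalize $\mathbf D$, fix an $\varepsilon$-net $\mathcal N$, and let $\rho=K^2\varepsilon$. There are $2^{O(\log^3n)}|\mathcal N|^{2K}$ templates. For a given set of ports, there are $n^{O(s)}=2^{O(n/\log n)}$ pieces.

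For each template, set $g(0,\emptyset)=0$ and $g(0,S)=\infty$ for $S\ne\emptyset$. For $a\in[K']$ and $S\subseteq[n]$, compute

$$g(a,S)=\min\{\,g(a-1,S\setminus V(P))+f(P)\ :\ P\text{ fits }a,\ V(P)\subseteq S\,\}.$$

This takes time $2^{n+O(n/\log n)}$. Adding the second sum in (3) to $g(K',[n])$ gives the least estimated length of a realization of the template. Let $\tilde f^*$ be the minimum over all templates. By Proposition 6, $|\tilde f^*-\mathrm{OPT}(\mathbf D)|\le\rho$. A realization attaining $\tilde f^*$ thus gives a UBT of length at most $\mathrm{OPT}(\mathbf D)+2\rho$.

To find an optimal UBT, list all realizations with $\tilde f\le\tilde f^*+2\rho$, compute their true lengths, and keep the best. Every optimal UBT is listed, and every listed UBT has length at most $\mathrm{OPT}(\mathbf D)+4\rho$.

The list is produced by choosing $P_{K'},\dots,P_1$ in turn. The table $g$ tells whether a partial choice can be completed within the threshold, so the search has no dead ends and spends time $2^{O(n/\log n)}$ per realization. For a fixed template, a realization is determined by its UBT, the glued edges, and the numbering of the components. Each UBT is therefore listed at most $(2n)^KK!=2^{O(\log^3n)}$ times per template.

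The two tasks consequently take time $\mathcal T$ and $\mathcal T\cdot N_{\mathbf D}(4\rho)$, where

$$\mathcal T=2^{n+O(n/\log n)}\,|\mathcal N|^{2K}.$$

For (i), use $\mathcal N_1$ with $\varepsilon$ a power of two between $\log^3n/\sqrt n$ and twice that value. Then $m=O(n/\log^5n)$ and $|\mathcal N_1|^{2K}=2^{O(n/\log^2n)}$, while $4\rho=O(\log^7n/\sqrt n)$.

For (ii), use $\mathcal N_2$ with $\varepsilon=2^{-b}/(4K^2)$, so that $4\rho=2^{-b}$ and $h=O(b)$. Since $\binom n{2s}\le(2\log^2n)^{2s}$ and $Ks\le3n$, we obtain $|\mathcal N_2|^{2K}=b^{O(n)}$. □

If $\mathbf D$ is a metric, every tour has length at least $2\Delta(\mathbf D)$, so $\mathrm{OPT}(\mathbf D)\ge\Delta(\mathbf D)$ by Proposition 1. The first algorithm of Theorem 1 is then a $(1+\eta)$-approximation.

## 4 Solving noisy instances exactly

By Theorem 1, the BMEP can be solved in single-exponential time unless it has very many near-optimal solutions. We show here that noisy instances have few. The first step is to bound the number of UBTs whose weight vectors lie in a given ball.

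For an integer $a\ge1$, the *$a$-truncated PLM* of $T$ is the matrix with entries $\min\{\tau(T)_{ij},\,2a+1\}$.

**Proposition 7** *At most $n^{4n/2^a}$ UBTs in $\mathcal U_n$ have the same $a$-truncated PLM.*

*Proof* We encode $T$ by merging cherries. We maintain disjoint pendant rooted subtrees of $T$, called *clusters*, that cover all taxa. Initially they are the single leaves. While more than three clusters remain, we merge two whose roots have a common neighbor in $T$. Such a pair exists, because contracting the clusters leaves a UBT. The last three clusters determine $T$.

For a cluster $u$, let $m(u)$ be the least depth of a taxon in $u$, and let $r(u)$ be the smallest taxon of that depth. Call $u$ *deep* if $m(u)\ge a$. Two clusters $u$ and $v$ can be merged if and only if

$$\tau(T)_{r(u)r(v)}=m(u)+m(v)+2.$$

If neither is deep, the right-hand side is at most $2a$, and the truncated PLM decides this condition.

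Whenever two clusters that are not deep can be merged, we merge the lexicographically first such pair. Otherwise we merge any possible pair $u,v$ and record $\{r(u),r(v)\}$. The truncated PLM and the list of records allow one to replay the process, so together they determine $T$.

Each record consumes a deep cluster. In each deep cluster $u$, the numbers $2^{-\mathrm{depth}_u(i)}$ sum to 1. A taxon has different depths in the different clusters that contain it, so its total contribution to these sums is at most $\sum_{j\ge a}2^{-j}=2^{1-a}$. Hence at most $2n/2^a$ deep clusters are ever formed, and there are at most $(n^2)^{2n/2^a}$ possible lists. □

**Proposition 8** *Let $R=3n/\log^{10}n$. For every $T'\in\mathcal U_n$, at most $2^{O(n/\log n)}$ UBTs $T$ satisfy $\|x(T)-x(T')\|^2\le R$.*

*Proof* Choose $a$ with $\log^2n\le2^a<2\log^2n$. If the $a$-truncated PLMs of $T$ and $T'$ differ at a pair of taxa, the two path-lengths are distinct and the smaller is at most $2a$. The two weights then differ by at least $4^{-a}$. There are thus at most $16^aR$ such pairs, which leaves at most $n^{3\cdot16^aR}$ possibilities for the truncated PLM of $T$. Both $16^aR$ and $n/2^a$ are $O(n/\log^2n)$, so Proposition 7 completes the proof. □

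Let $\mathbf G$ be a symmetric matrix with null diagonal whose entries above the diagonal are independent standard Gaussian variables. We identify such matrices with vectors in $\mathbb R^{\binom n2}$.

The next proof uses a change of measure. If $T$ is near-optimal, a small shift of the noise in its favor makes the best UBT of comparable norm lie close to $T$. By Proposition 8, few UBTs can be close to that one.

**Proposition 9** *Let $\mathbf D_0$ be any symmetric matrix with null diagonal, let $\sigma>0$, and let $\delta=\sigma n/\log^{12}n$. Then, uniformly in $\mathbf D_0$ and $\sigma$,*

$$\mathbb E\big[N_{\mathbf D_0+\sigma\mathbf G}(\delta)\big]\le2^{O(n/\log n)}.$$

*Proof* Partition $\mathcal U_n$ into classes according to the value of $\lfloor\|x(T)\|^2\rfloor$. By (2), there are at most $n$ classes. For a class $C$ and a vector $g$, let $T_C(g)$ minimize $f_{\mathbf D_0+\sigma g}$ over $C$, with ties broken by a fixed order. For $T\in C$, write $x=x(T)$ and define

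$$E_T=\{g: f_{\mathbf D_0+\sigma g}(T)\le\mathrm{OPT}(\mathbf D_0+\sigma g)+\delta\},\qquad B_T=\{g:\|x(T_C(g))-x\|^2\le R\}.$$

Let $t=1/\log^2n$. We claim that $g\in E_T$ implies $g-tx\in B_T$. Put $\mathbf D=\mathbf D_0+\sigma g$ and $x'=x(T_C(g-tx))$. By the definition of $x'$, and then because $g\in E_T$,

$$\langle\mathbf D,x'\rangle-\sigma t\langle x,x'\rangle\ \le\ \langle\mathbf D,x\rangle-\sigma t\|x\|^2\ \le\ \langle\mathbf D,x'\rangle+\delta-\sigma t\|x\|^2.$$

Thus $\langle x,x-x'\rangle\le\delta/(\sigma t)=n/\log^{10}n$. As the two UBTs belong to the same class,

$$\|x-x'\|^2=2\langle x,x-x'\rangle+\|x'\|^2-\|x\|^2\le\frac{2n}{\log^{10}n}+1\le R,$$

which proves the claim.

The variable $\langle\mathbf G,x\rangle$ is Gaussian with variance at most $n/4$, so it is smaller than $-n\sqrt{\ln n}$ with probability at most $n^{-2n}$. When $\langle g,x\rangle\ge-n\sqrt{\ln n}$, the density $\varphi$ of $\mathbf G$ satisfies

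$$\frac{\varphi(g)}{\varphi(g-tx)}=\exp\Big(-t\langle g,x\rangle+\frac{t^2\|x\|^2}2\Big)\le\exp\Big(tn\sqrt{\ln n}+\frac{t^2n}8\Big)\le2^{O(n/\log n)}.$$

Integrating over $E_T$ and using the claim gives

$$\Pr[\mathbf G\in E_T]\le n^{-2n}+2^{O(n/\log n)}\Pr[\mathbf G\in B_T].$$

By Proposition 8, applied once per class, each vector $g$ lies in at most $n\,2^{O(n/\log n)}$ of the sets $B_T$. Summing over the at most $n^n$ UBTs proves the bound. □

To obtain inputs of finite size, we round the noisy distances.

**Definition 3** *Let $\mathbf D_0$ have entries in $[0,1]$ and let $2^{-n}\le\sigma\le1$. The $\sigma$-perturbation of $\mathbf D_0$ is the random matrix obtained by rounding each entry of $\mathbf D_0+\sigma\mathbf G$ to the nearest multiple of $4^{-n}$.*

**Theorem 2** *There is a deterministic algorithm that returns an optimal UBT for every instance of the BMEP. For every $\mathbf D_0$ with entries in $[0,1]$, its expected running time on the $\sigma$-perturbation of $\mathbf D_0$ is at most*

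*(i) $2^{n+O(n/\log n)}$, if $n^{-3/2}\log^{20}n\le\sigma\le1$;*

*(ii) $(\log(n/\sigma))^{O(n)}$, if $2^{-n}\le\sigma\le1$.*

*The algorithm is given neither $\mathbf D_0$ nor $\sigma$.*

*Proof* Interleave the exact algorithm of Theorem 1(i) with those of Theorem 1(ii) for all integers $b$ with $\log n\le b\le2n$. Stop when the first one finishes. It suffices to bound the expected time of one of them. In case (i), consider the first. In case (ii), consider the one with $b=\lceil\log(n/\sigma)\rceil$. Let $\eta$ and $\mathcal T$ be its parameters, and let $\mathbf D$ be the $\sigma$-perturbation.

Let $\lambda=3\sqrt{n\ln n}$, and suppose first that $\|\mathbf G\|_\infty\le\lambda$. The input then has polynomial size, and $\Delta(\mathbf D)\le2+2\sigma\lambda$. By (2), rounding changes the difference of two lengths by at most $n4^{-n}\le\sigma$. Therefore

$$N_{\mathbf D}(\eta\Delta(\mathbf D))\le N_{\mathbf D_0+\sigma\mathbf G}(\delta'),\qquad\text{where }\ \delta'=\eta(2+2\sigma\lambda)+\sigma.$$

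In case (i), $\delta'=O(\log^7n/\sqrt n+\sigma\log^8n)$ and $\sigma n/\log^{12}n\ge\log^8n/\sqrt n$. In case (ii), $\eta\le\sigma/n$, so $\delta'\le2\sigma$. In both cases $\delta'\le\sigma n/\log^{12}n$. By Proposition 9, this event contributes at most $\mathcal T\,2^{O(n/\log n)}$ to the expected time.

The event $\|\mathbf G\|_\infty>\lambda$ has probability at most $n^{-4n}$. The running time never exceeds $\mathcal T n^n$ times a polynomial in the size of the input, and each fixed moment of that size is polynomial in $n$. By the Cauchy–Schwarz inequality, this event contributes at most $\mathcal T$. □

## 5 Lower bounds

In this section we encode 3-colorability of a graph with $\Omega(n\log b)$ vertices by instances of the BMEP with $n$ taxa, in which $b$ bits of accuracy suffice. We first show how linear functions of the weights can fix the shape of a UBT while leaving some taxa free to permute. We then express colorings as permutations, and finally combine the two constructions.

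### 5.1 Fixing the shape of a UBT

The following valid inequality is a quantitative form of the classical fact that the kernel $2^{-\mathrm{dist}(u,v)}$ on a tree is positive definite.

**Proposition 10** *Let $A$ and $B$ be disjoint sets of taxa. Let $z_i$ be $1$ on $A$, $-1$ on $B$, and $0$ elsewhere. For $T\in\mathcal U_n$, the quantity*

$$\Psi_{A,B}(T)=|A|+|B|+4\sum_{i<j}z_iz_j\,x(T)_{ij}$$

*is $0$ if $A\cup B$ is a union of cherries, each with one leaf in $A$ and one in $B$. Otherwise it is at least $3/4$.*

*Proof* For an internal node $v$, let $y_v$ be the sum of $z_i$ over the leaves adjacent to $v$. The condition on cherries is equivalent to $y=0$. The neighbors of distinct leaves $i$ and $j$ are at distance $\tau(T)_{ij}-2$. Hence

$$\Psi_{A,B}(T)=\sum_{u,v}y_uy_v\,2^{-\mathrm{dist}(u,v)},$$

where the sum is over all ordered pairs of internal nodes, equal nodes included.

Root the tree of internal nodes at a node $o$. Let $Y_v=\sum_u2^{-\mathrm{dist}(u,v)}y_u$, where $u$ ranges over $v$ and its descendants. Then

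$$\Psi_{A,B}(T)=Y_o^2+\frac34\sum_{v\ne o}Y_v^2.$$

Indeed, suppose that the lowest common ancestor of $u$ and $u'$ has depth $p$. The coefficient of the ordered pair $(u,u')$ on the right is $2^{-\mathrm{dist}(u,u')}$ times $4^{-p}+\frac34\sum_{j=0}^{p-1}4^{-j}$, and the latter factor equals 1.

If $y\ne0$, take a deepest node $v$ with $y_v\ne0$. Then $Y_v=y_v$ is a nonzero integer, and the bound follows. □

Consider a UBT $T_0$, the *host*, with leaf set $X$. Let $X_1,\dots,X_p$ be disjoint subsets of $X$, whose elements we call *sites*. Let $Z_1,\dots,Z_p$ be disjoint sets of further taxa, called *tokens*, with $|Z_c|=|X_c|$. The taxa are the elements of $X$ together with the tokens.

A *placement* $\pi$ maps each $Z_c$ bijectively to $X_c$. It defines a UBT $T_\pi$, obtained from $T_0$ by replacing each site $\pi(u)$ with the cherry $\{\pi(u),u\}$. For distinct tokens $u$ and $v$,

$$x(T_\pi)_{uv}=2^{-1-\tau(T_0)_{\pi(u)\pi(v)}}. \tag{4}$$

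For $i\in X$, let $\kappa_i=2$ if $i$ is a site and $\kappa_i=1$ otherwise. Define

$$\Phi_1(T)=\sum_{c\in[p]}\Psi_{X_c,Z_c}(T),\qquad \Phi_2(T)=\sum_{i<j\in X}\kappa_i\kappa_j\,\tau(T_0)_{ij}\,x(T)_{ij}-(2|X|-3).$$

The second function is modeled on the $\mathcal U_n$-manifold equation discussed in [8].

**Proposition 11** *For every $T\in\mathcal U_n$, either $\Phi_1(T)=0$ or $\Phi_1(T)\ge3/4$. If $\Phi_1(T)=0$, then either $\Phi_2(T)=0$ or $\Phi_2(T)\ge1/2$. Both vanish if and only if $T=T_\pi$ for some placement $\pi$.*

*Proof* The first assertion follows from Proposition 10. That proposition also shows that $\Phi_1(T)=0$ exactly when $T$ is obtained by applying a placement to some UBT $T'$ with leaf set $X$. In this case, $\kappa_i\kappa_jx(T)_{ij}=x(T')_{ij}$ for $i,j\in X$.

The entry $\tau(T_0)_{ij}$ counts the edges of $T_0$ that separate $i$ from $j$, and $T_0$ has $2|X|-3$ edges. Hence

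$$\Phi_2(T)=\sum_{\{S,X\setminus S\}\text{ split of }T_0}\Big(\sum_{i\in S,\ j\in X\setminus S}x(T')_{ij}-1\Big).$$

By Proposition 2, this is $0$ if $T'=T_0$ and at least $1/2$ otherwise. □

### 5.2 Colorings as permutations

Let $b$ be an integer with $40\log n\le b\le n$. Let $\Gamma$ be a graph of maximum degree at most 4 with at most $10^{-5}n\log b$ vertices. Let $\ell$ be the largest integer such that $5\cdot9^\ell\le b^{1/3}$, and set

$$k=3^\ell,\qquad L=5k^2,\qquad M=\lfloor n\ell/10^4\rfloor,\qquad r=\Big\lceil\frac{18M}{L^2\ell}\Big\rceil.$$

For large $n$ we have $\ell\ge(\log b)/10$ and $M\ge n\ge L^3$. It follows that

$$L^2r\le19M/\ell\le 19n/10^4. \tag{5}$$

We add isolated vertices so that $\Gamma$ has exactly $M$ vertices.

*Wires.* A *wire* is a pair $(v,e)$, where $v$ is an endpoint of an edge $e$ of $\Gamma$. The wires are the edges of a bipartite graph of maximum degree at most 4. By König's edge-coloring theorem, we can give each wire a *type* in $[4]$, in polynomial time, so that wires with the same vertex or the same edge have different types.

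The graph $\Gamma$ is 3-colorable if and only if the wires can be given colors in $[3]$ so that wires with the same vertex agree and wires with the same edge differ.

*Lanes.* There are $3L$ *left lanes* and $3L$ *right lanes*, both indexed by $[3L]$. Distribute the vertices evenly among the left lanes in $[L+1,2L]$. Group the edges according to the lanes of their two endpoints, and distribute each group evenly among the right lanes in $[L+1,2L]$. The *cell* of a wire $(v,e)$ is the pair formed by the lane of $v$ and the lane of $e$.

A left lane contains at most $2M/L$ vertices. These meet at most $8M/L$ edges, which belong to at most $L$ groups. A given right lane thus receives at most $8M/L^2+L\le9M/L^2$ of these edges. Consequently, a cell contains at most $18M/L^2\le r\ell$ wires.

*Words and blocks.* For a type $c\in[4]$, let $q_c=ck+1$. The progressions

$$\{(i+aq_c,\ j+aq_c): a\in[0,k-1]\},\qquad\text{for } i,j\in\mathbb Z\text{ with }\lfloor i/q_c\rfloor\equiv0\pmod k, \tag{6}$$

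partition $\mathbb Z^2$. Keep those that meet $[L+1,2L]^2$. They lie in $[3L]^2$, because $(k-1)q_c<L$.

For each kept progression, create $r$ *blocks* of type $c$. A block consists of $k$ *words*, one in each cell of the progression, and a word consists of $\ell$ positions. Each cell in $[L+1,2L]^2$ has $r$ words of each type. We can therefore give every wire its own position in a word of its cell and type.

A word in cell $(i,j)$ belongs to left lane $i$ and to right lane $j$. Each lane has at most $12Lr$ words, and at most one from each block. The total number of words is $W\le36L^2r$.

**Proposition 12** *Two blocks of different types have at most one left lane in common, and at most one right lane.*

*Proof* Let $c$ and $c'$ be the types. The difference of two common lanes would equal both $aq_c$ and $a'q_{c'}$, for some $a,a'\in[k-1]$. Reducing modulo $k$ gives $a=a'$, and then $c=c'$. □

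*Conflicts.* A *value* of a word is one of the $k$ elements of $[3]^\ell$. It gives a color to each wire in the word.

Two distinct words are *left-linked* if they contain wires with the same vertex. Their values are in *left conflict* if they give different colors to two such wires. Two distinct words are *right-linked* if they contain the two wires of an edge. Their values are in *right conflict* if they give the same color to two such wires.

Linked words have different types and lie in the same lane on the relevant side. No two wires of one word share a vertex or an edge. Hence $\Gamma$ is 3-colorable if and only if the words can be given values with no conflict.

*Profiles.* A *profile* specifies a multiset of $k$ values for each block. A block admits $\binom{2k-1}{k}\le4^k$ multisets. By (5), there are thus at most $4^W\le2^n$ profiles.

Fix a profile. We regard the multiset of a block as a set of $k$ distinct *items*, each carrying a value. An *arrangement* maps the items of every block bijectively to its words, and so gives values to all words.

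Two items are *left-incompatible* if their blocks contain a pair of left-linked words, and putting the two items on these words creates a left conflict. *Right-incompatible* items are defined in the same way. An arrangement is *proper* if no two left-incompatible items share a left lane and no two right-incompatible items share a right lane.

**Proposition 13** *The graph $\Gamma$ is 3-colorable if and only if some profile has a proper arrangement.*

*Proof* If an arrangement has a conflict, the two items involved are incompatible and share a lane on that side. Conversely, suppose that two left-incompatible items share a left lane. By Proposition 12, it is the only left lane common to their blocks. The items therefore occupy the two linked words and create a conflict. The same holds on the right.

An arrangement is thus proper exactly when it has no conflict. Since every assignment of values comes from an arrangement of some profile, the proof is complete. □

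### 5.3 Arrangements as optimal UBTs

**Proposition 14** *Let $n$, $b$ and $\Gamma$ be as in Section 5.2. For each profile, one can compute in polynomial time an integer matrix $\mathbf D$ of order $n$, with $0<\Delta(\mathbf D)\le n^{17}$, and a rational number $\zeta$ such that:*

*(a) every $T\in\mathcal U_n$ satisfies either $f_{\mathbf D}(T)=\zeta$ or $f_{\mathbf D}(T)\ge\zeta+2^{-b/2}\Delta(\mathbf D)$;*

*(b) some $T\in\mathcal U_n$ satisfies $f_{\mathbf D}(T)=\zeta$ if and only if the profile has a proper arrangement.*

*Proof* We build a host and tokens, and we supplement $\Phi_1$ and $\Phi_2$ with three further functions.

*The host.* Let $2^h$ be the least power of two that is at least $12Lr$. For each of the $6L$ lanes, take a complete rooted binary tree of depth $h+1$. Call the two subtrees below its root the *positive* and the *negative half*.

Take a path with $6L+2$ nodes. Its interior nodes correspond, in order, to the left lanes $3L,\dots,1$ and then to the right lanes $1,\dots,3L$. Join each interior node by an edge to the root of the tree of its lane. The result is the host $T_0$.

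Each word receives four sites of its own, one in each half of its left lane and one in each half of its right lane. Each item $\alpha$ receives four tokens $\alpha^{\mathrm L+},\alpha^{\mathrm L-},\alpha^{\mathrm R+},\alpha^{\mathrm R-}$. For each block, side and sign, the $k$ corresponding sites and the $k$ corresponding tokens form one of the pairs $(X_c,Z_c)$ of Section 5.1. A placement is thus the same as four arrangements, one for each side and sign.

By (5), the number of taxa is $6L\,2^{h+1}+2+4W\le432L^2r+2\le n$. We make it exactly $n$ by replacing one end of the path with a suitable subtree. This does not change the distances between sites.

Let $\theta=2^{-2h-3}$. Since $2^h\le n/12$, we have $\theta\ge18/n^2$. By (4), the weight of two tokens in $T_\pi$ is as follows.

| Position of the two sites | Distance in $T_0$ | Weight |
|---|---|---|
| Same lane, same half | at most $2h$ | at least $4\theta$ |
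| Same lane, different halves | $2h+2$ | $\theta$ |
| Lanes $i<i'$ on the same side | $2h+4+i'-i$ | $\theta\,2^{-2-(i'-i)}$ |
| Left lane $i$ and right lane $j$ | $2h+3+i+j$ | $\theta\,2^{-1-i-j}$ |

Below, $x(u,v)$ abbreviates $x(T)_{uv}$, and $\mathrm S$ ranges over the two sides $\mathrm L$ and $\mathrm R$.

*Agreement between the signs.* Define

$$\Phi_3(T)=\sum_{\mathrm S}\sum_\alpha\big(\theta-x(\alpha^{\mathrm S+},\alpha^{\mathrm S-})\big).$$

Let $T=T_\pi$. A term is $0$ if its two tokens are in the same lane, and at least $\theta/2$ otherwise. A block has at most one word per lane. Hence $\Phi_3(T)=0$ if, on each side, the two arrangements coincide, and $\Phi_3(T)\ge\theta/2$ otherwise.

*Incompatible items.* Define

$$\Phi_4(T)=\sum_{\mathrm S}\sum_{(\alpha,\beta)}\big(x(\alpha^{\mathrm S+},\beta^{\mathrm S+})-x(\alpha^{\mathrm S+},\beta^{\mathrm S-})\big),$$

where the inner sum is over the ordered pairs of items that are incompatible on side $\mathrm S$.

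Let $T=T_\pi$ with $\Phi_3(T)=0$, so that $\beta^{\mathrm S+}$ and $\beta^{\mathrm S-}$ are in the same lane. If $\alpha^{\mathrm S+}$ is in another lane, the two weights cancel exactly. If it is in that same lane, their difference is at least $3\theta$. Hence $\Phi_4(T)=0$ if no incompatible items share a lane on the relevant side, and $\Phi_4(T)\ge3\theta$ otherwise.

*Agreement between the sides.* Define

$$\Phi_5(T)=\sum_{\text{words}}\theta\,2^{-1-i-j}-\sum_\alpha x(\alpha^{\mathrm L+},\alpha^{\mathrm R+}),$$

where $(i,j)$ in the first sum is the cell of the word.

Let $T=T_\pi$, and consider a block whose progression (6) has first cell $(i,j)$ and step $q$. For an item $\alpha$ of this block, let $a(\alpha)$ and $a'(\alpha)$ be the indices of the words occupied by $\alpha^{\mathrm L+}$ and $\alpha^{\mathrm R+}$. Both $a$ and $a'$ are bijections onto $[0,k-1]$. The contribution of the block to $\Phi_5(T)$ is therefore

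$$\theta\,2^{-1-i-j}\Big(\sum_{u=0}^{k-1}4^{-uq}-\sum_\alpha2^{-a(\alpha)q}\,2^{-a'(\alpha)q}\Big)=\theta\,2^{-2-i-j}\sum_\alpha\big(2^{-a(\alpha)q}-2^{-a'(\alpha)q}\big)^2.$$

We have $i+j\le6L$, and a nonzero square in the last sum is at least $4^{-L}$. Hence $\Phi_5(T)=0$ if the two positive arrangements coincide. Otherwise $\Phi_5(T)\ge\theta\,2^{-8L-2}\ge n^{-2}2^{-8L}$.

*The objective.* By Proposition 11 and the three preceding steps, $\Phi_1,\dots,\Phi_5$ all vanish at $T$ if and only if $T=T_\pi$, where $\pi$ consists of four copies of one proper arrangement. For any other $T$, let $\Phi_p(T)$ be the first nonzero value. It is at least $n^{-2}$ if $p\le4$, and at least $n^{-2}2^{-8L}$ if $p=5$.

Each of the five functions is affine in $x(T)$. Its coefficients are integers of absolute value at most $4n$, and its constant term has absolute value at most $2n$. By (2), its absolute value on $\mathcal U_n$ is at most $3n^2$. Let $\Lambda=7n^4$ and

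$$\Phi=\Lambda^4\Phi_1+\Lambda^3\Phi_2+\Lambda^2\Phi_3+\Lambda\Phi_4+\Phi_5.$$

If the first nonzero value has index $p\le4$, then

$$\Phi(T)\ge\Lambda^{4-p}\big(\Lambda n^{-2}-6n^2\big)\ge1.$$

Thus $\Phi(T)=0$ if all five functions vanish, and $\Phi(T)\ge n^{-2}2^{-8L}$ otherwise.

Write $\Phi=f_{\mathbf D}-\zeta$. The entries of $\mathbf D$ are integers of absolute value $O(n^{16})$. They are not all equal, because $\Phi_1$ has coefficients of both signs. Hence $0<\Delta(\mathbf D)\le n^{17}$. Finally, $19\log n+8L\le19b/40+8b^{1/3}\le b/2$ for large $n$, so that

$$n^{-2}2^{-8L}\ge2^{-b/2}\Delta(\mathbf D).$$

This proves (a) and (b). □

### 5.4 Consequences for the complexity of the BMEP

Call an integer-valued function $b=b(n)$ *admissible* if it is computable in time polynomial in $n$ and, for all large $n$,

$$40\log n\le b(n)\le n\qquad\text{and}\qquad b(n+1)\le2b(n).$$

**Theorem 3** *Assume ETH. There is a constant $c>0$ such that the following statements hold for every admissible $b$.*

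*(i) No algorithm solves the BMEP in time $O(n^{cn})$.*

*(ii) No algorithm finds a UBT of length at most $\mathrm{OPT}(\mathbf D)+2^{-b}\Delta(\mathbf D)$ in time $O(b^{cn})$.*

*Both statements hold even if $\mathbf D$ is the matrix of Hamming distances of $n$ binary sequences of length at most $n^{19}$. Under randomized ETH, $c$ can be chosen so that, in addition:*

*(iii) No exact algorithm has expected running time $O(b^{cn})$ on the $2^{-b}$-perturbation of every matrix with entries in $[0,1]$.*

*Proof* Let $\Gamma$ have $M_0$ vertices and maximum degree at most 4. Let $n$ be the least integer, above a fixed large threshold, such that $10^{-5}n\log b(n)\ge M_0$. For large $M_0$, minimality and admissibility give $n\log b(n)\le2\cdot10^5M_0$. In particular, $n=o(M_0)$.

Suppose that an algorithm as in (ii) exists. Run it on the matrix of Proposition 14 for each of the at most $2^n$ profiles, and accept if some output has length $\zeta$. By part (a) of that proposition, the output has length $\zeta$ whenever some UBT does. By part (b) and Proposition 13, we accept exactly when $\Gamma$ is 3-colorable. The total time is

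$$2^n\,b^{cn}\,n^{O(1)}\le2^{(2\cdot10^5c+o(1))M_0}.$$

For small $c$, this contradicts Proposition 3. Hence (ii) holds, and (i) follows by taking $b(n)=n$.

We next realize the instances by sequences. Let $U$ be the largest off-diagonal entry of $\mathbf D$. For each pair $i<j$, create $U-d_{ij}$ columns with ones exactly in rows $i$ and $j$. Then add columns with a single one until every row has exactly $n\Delta(\mathbf D)$ ones. There are at most $n^2\Delta(\mathbf D)\le n^{19}$ columns. The Hamming distance of rows $i$ and $j$ is

$$2d_{ij}+2\big(n\Delta(\mathbf D)-U\big).$$

By (2), this transformation doubles $\Delta(\mathbf D)$ and all differences of lengths. The reduction is therefore unaffected.

For (iii), shift and scale each matrix to obtain $\mathbf D_0$ with entries in $[0,1]$ and $\Delta(\mathbf D_0)=1$. Its $2^{-b}$-perturbation can be sampled in polynomial time, up to total variation distance $1/10$. Run the assumed algorithm on the sample for ten times its bound on the expected time. Accept if it returns a UBT whose length for the original matrix is $\zeta$.

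If $\Gamma$ is not 3-colorable, we never accept. Otherwise, consider a profile with a proper arrangement. With probability $1-o(1)$ we have $\|\mathbf G\|_\infty\le n$. By (2), the perturbation then changes each length by at most $n^22^{-b}$. Since $2n^22^{-b}<2^{-b/2}$, Proposition 14(a) shows that every optimal UBT of the perturbed matrix has original length $\zeta$.

By Markov's inequality, we thus accept with probability at least $8/10-o(1)$. The time bound is the same as before, which contradicts the randomized form of Proposition 3. □

## 6 Open questions

Theorems 2 and 3 determine the complexity of the noisy BMEP for admissible noise levels between $2^{-n}$ and $n^{-40}$, up to the constant in the exponent and under randomized ETH. They also give single-exponential time above $n^{-3/2+o(1)}$. We do not know where in between single-exponential time ceases to be possible. We have not optimized the constant 40. The exponent $3/2$ has two sources: sampling gives additive error $n^{-1/2+o(1)}$, and Proposition 9 tolerates additive error $\sigma n^{1-o(1)}$.

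A second question concerns larger noise. We prove no lower bound for $\sigma\ge n^{-3/2}$, and in particular we do not claim that the base 2 is optimal. It would also be useful to extend Proposition 9 to the correlated errors that arise when distances are estimated from a single alignment.

A third question is practical. Theorem 1 shows that the interaction between two large parts of a UBT can be summarized by a small sample of their taxa. Such summaries might provide dominance rules or lower bounds within a Branch-&-Cut algorithm like that of [8], without the exponential memory that our dynamic program needs.
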